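# Symmetry Breaking Minima at Every Depth: Flatness Is Set by the Firing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct symmetry breaking spurious minima for fully connected networks of every depth, trained on Gaussian inputs labeled by a permutation-symmetric target network. Each minimum arises by reversing the signs of some neurons in the last hidden layer. We determine its loss and curvature to leading order. For smooth activations, such as GELU and SiLU, we also prove that it is nondegenerate, identify its isotropy group, and establish the bulk–outlier form of its Hessian spectrum. The analysis confirms the recent suggestion that the flat minima conjecture depends on depth, and shows that the effect can have either sign. The spurious minima are sharper than the target if its last hidden layer fires less than half of the time, and flatter if it fires more. Two-layer targets without biases lie exactly on this threshold. With three layers both cases occur, also for ReLU, and the curvature ratio can be arbitrarily large or small. For the three-layer identity target with SiLU, there are step sizes at which spurious minima attract gradient descent while almost no initialization converges to a global minimum.

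## 1 Introduction

A widely held view in deep learning is that flat minima are better than sharp ones (Hochreiter & Schmidhuber, 1997). Student–teacher problems allow the view to be tested exactly. There the expected loss is the generalization error, and the *flat minima conjecture* predicts that spurious (non-global) minima are sharper than global ones.

For two-layer ReLU networks much is known. Spurious minima exist (Safran & Shamir, 2018) and exhibit *symmetry breaking* (SB): they retain a large subgroup of the symmetries of the target (Arjevani & Field, 2019; Arjevani, 2024). Arjevani & Field (2021) described several families analytically and found that their Hessian spectra agree asymptotically with the spectrum at the global minimum. Huang et al. (2026) and Annesi et al. (2026) give recent accounts of local minima and of flatness in shallow models.

Three layers appear to behave differently. The paper *Geometry & Optimization of Three-Layer Networks* (henceforth GO3) derives the eigenvalue multiplicities forced by a large isotropy group; see also Arjevani (2026). Numerically, it finds SB minima, eigenvalues of orders $1$, $d$ and $d^2$ at width $d$, and spurious minima much sharper than the global one. On this basis it suggests that the flat minima conjecture depends on depth. The existence of these minima, the growth rates and the curvature gap were left as observations.

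The two-layer methods rely on a closed form for the loss, which is unavailable in deeper networks. Other constructions of spurious minima in deep networks emulate a linear or a narrower model (He et al., 2020; Petzka & Sminchisescu, 2021), or use labels designed for the purpose (Ding et al., 2022). Our approach is to find a norm on the weight space in which the loss is close to a quadratic, uniformly in the width. The norm is modeled on the Kronecker factorization of Martens & Grosse (2015). Our contributions are as follows.

- We prove the existence of SB spurious minima at every depth and compute their loss (Theorem 1). They are deep counterparts of the type II minima of Arjevani & Field (2021).

- We prove that their curvature differs from that of the target by a term proportional to $1-2\bar p$, where $\bar p$ is the mean firing rate of the last hidden layer (Theorem 2). For smooth activations we also establish the three spectral scales reported in GO3.

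- We show that three-layer spurious minima can be sharper or flatter than the target by any factor (Corollary 1), and flatter than every global minimum (Corollary 2).

- We show that the concentration of gradients in fixed point spaces near these minima is also an effect of depth (Corollary 3).

Sections 2–4 present the setting and the results, with the two theorems stated informally. Section 5 gives the formal statements. Proofs are in the appendices.

## 2 Symmetry breaking minima

Fix $D\ge1$ and positive integers $n_0,\dots,n_D$. We consider fully connected networks of depth $D+1$ with $n_\ell d$ units in layer $\ell$:
$$a^0=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(z^\ell),\qquad N(x;\theta)=\mathbf 1^\top a^D+b_o. \tag{2.1}$$
All entries of $W^\ell$, $b^\ell$ and $b_o$ are trainable. The activation satisfies
$$\sigma(t)-\sigma(-t)=t. \tag{2.2}$$
It is either ReLU, with $\sigma'(0):=0$, or *smooth*, meaning $C^\infty$ with $\sigma'$ and $\sigma''$ bounded. Smooth examples are softplus, $\log(1+e^t)$, and $tG(t/\tau)$, where $G$ is the Gaussian distribution function (GELU) or the logistic one (SiLU). Here $\tau>0$ is arbitrary, and $\tau\to0$ recovers ReLU.

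**Targets.** A *module* is a network $f$ of the form (2.1) with $d=1$ and $b_o=0$. We denote its weight matrices by $U^\ell$. The target $\theta_*$ consists of $d$ parallel copies of a module, so that $W_*^\ell=I_d\otimes U^\ell$. Splitting $x$ into blocks $X_1,\dots,X_d\in\mathbb R^{n_0}$, we set
$$T(x)=\sum_{i=1}^d f(X_i),\qquad \mathcal L(\theta)=\mathbb E_{x\sim\mathcal N(0,I)}\big(N(x;\theta)-T(x)\big)^2 .$$
The *identity target* has $n_\ell=1$, $W_*^\ell=I_d$ and zero biases. The group $S_d$ permutes the blocks of all layers simultaneously, preserves $\mathcal L$ and fixes $\theta_*$. Isotropy groups are taken in this copy of $S_d$.

**Flips.** Let $S\subseteq[d]$ have $s$ elements. The *flipped target* $\bar\theta$ is obtained by negating the incoming weights and biases of the layer-$D$ neurons in the blocks of $S$. By (2.2), this changes the output by an affine function of $a^{D-1}$, a fact familiar from network identification (Martinelli et al., 2024).

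The missing function can be restored by adding a fraction of order $1/d$ of it to every preactivation in layer $D$. The repair is imperfect, since the slopes of the neurons fluctuate with the input. A small positive loss remains.

**Theorem 1** (Informal). *At every depth, each set $S$ with $s/d$ below a constant gives a spurious minimum $\theta_S$ near the flipped target, with loss about $\kappa s/d$ for an explicit $\kappa>0$. For smooth activations it is nondegenerate and has isotropy group $S_s\times S_{d-s}$.*

## 3 Spectrum and flatness

Let $H=\nabla^2\mathcal L$, let $H_{\rm GN}=2\mathbb E[\nabla N\nabla N^\top]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. The *firing rate* of a neuron with preactivation $z$ is $\mathbb E\sigma'(z)$. Let $p\in\mathbb R^{n_D}$ list the firing rates in layer $D$ of the module, and let $\bar p$ be their average.

**Theorem 2** (Informal). *At depth three or more, $\theta_S$ is sharper than the target if $\bar p<1/2$ and flatter if $\bar p>1/2$, by a relative amount of order $s/d$. For smooth activations, the Hessian has one eigenvalue of order $d^2$, $\Theta(d)$ eigenvalues of order $d$, and a bulk of order one.*

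The leading eigenvalue comes from products of mean activations and mean slopes, much as in random networks (Karakida et al., 2019). A flip replaces a firing rate $p_k$ by $1-p_k$. A first-layer neuron without bias has a symmetric preactivation, so $p_k=1/2$ and the flip has no effect. Deeper preactivations need not be symmetric.

For example, take three layers, smooth $\sigma$, $n_2=1$, and first-layer activations with nonzero mean. As $s\to\infty$ with $s/d\to0$, the formal theorems give a linear relation between sharpness and loss:
$$\frac{\lambda_1(H(\theta_S))}{\lambda_1(H(\theta_*))}=1+\Big(\frac{1-2p}{\kappa p^2}+o(1)\Big)\mathcal L(\theta_S).$$

| Target (zero biases) | Depth | $\bar p$ | $\theta_S$ relative to $\theta_*$ |
|---|---|---|---|
| Any regular module, smooth $\sigma$ | $2$ | $=1/2$ | equally sharp |
| Identity, GELU or SiLU | $\ge3$ | $>1/2$ | flatter |
| The same with $W_*^D=-I_d$ | $\ge3$ | $<1/2$ | sharper |
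| ReLU module (5.2), $t<1$ | $3$ | $>1/2$ | flatter |
| ReLU module (5.2), $t>1$ | $3$ | $<1/2$ | sharper |

Table 1: Leading-order sharpness when $s/d$ is a small constant. For ReLU the comparison uses $H_{\rm GN}$.

For ReLU, curvature can be changed by rescaling neurons (Dinh et al., 2017), so we compare $\theta_S$ and $\theta_*$ in a common normalization. For smooth activations the minima are isolated and no such choice is needed.

**Corollary 1.** *Let $\sigma$ be softplus and $R>1$. There is a three-layer module with zero biases such that, for all large $d$, every nonempty $S$ gives a nondegenerate spurious minimum, and the $S_d$-symmetric minimum $\theta_{[d]}$ satisfies $\lambda_1(H(\theta_{[d]}))\ge R\,\lambda_1(H(\theta_*))$. For another such module the ratio is at most $1/R$.*

## 4 Step size and fixed point spaces

A nondegenerate minimum attracts gradient descent if the step size is below $2/\lambda_1$, and is unstable if it is above (see Wu et al., 2018). When $\bar p<1/2$, increasing the step size therefore destabilizes the minima with many flips before it destabilizes the target. When $\bar p>1/2$, the order is reversed.

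**Corollary 2.** *Consider the three-layer identity target with SiLU. There is $c>0$ such that the following holds for all large $d$.*

1. *All global minima have the same largest Hessian eigenvalue $\lambda_*$, and some nondegenerate spurious minimum has $\lambda_1\le\lambda_*/(1+c)$.*
2. *For almost every step size in $(2/\lambda_*,\,2(1+c)/\lambda_*)$, this spurious minimum attracts an open set of initializations, while those converging to a global minimum form a null set.*

GO3 also observes that gradients lie mostly in the fixed point space of the limit of training. Near $\theta_S$, the gradient at a displacement $\xi$ is $H\xi$ to first order. The following gives a local form of that observation.

**Corollary 3.** *In the setting of Theorem 1, let $\sigma$ be smooth, $H=H(\theta_S)$ and $\xi\sim\mathcal N(0,I)$. Let $P$ be the orthogonal projection onto the fixed point space of $S_s\times S_{d-s}$. Then $\mathbb E|PH\xi|^2/\mathbb E|H\xi|^2$ is $1-O(1/d)$ if $D\ge2$ and layer $D-1$ of the target has nonzero mean. It is $O(1/d)$ if $D=1$ and the target has zero biases.*

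## 5 Formal statement of the theorems

We write $|\cdot|$ for Euclidean and Frobenius norms, and a tilde for subtraction of the mean. For $X\sim\mathcal N(0,I_{n_0})$, let $\alpha^\ell(X)$ be the activations of the module, with $\alpha^0=X$. Let $\delta^\ell(X)$ be the gradient of $f$ with respect to the preactivations of layer $\ell$. Thus $p=\mathbb E\delta^D$. Put $\zeta=(U^D)^\top\mathbf 1$.

**Definition 1.** For smooth $\sigma$, a module is *regular* if $p\notin\{0,\mathbf 1\}$ and the functions
$$1,\qquad \alpha^{\ell-1}_k,\qquad \delta^\ell_r,\qquad \delta^\ell_r\alpha^{\ell-1}_k\qquad(1\le\ell\le D,\ r\le n_\ell,\ k\le n_{\ell-1})$$
are linearly independent in $L^2$. For ReLU we make two changes. We choose one nonzero incoming weight $U^\ell_{rk}$ of each neuron with $\ell<D$, call it *pinned*, and delete the corresponding product from the list. We also require that no preactivation is constant on an open set.

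Pinning removes the rescaling symmetry of ReLU. In particular, the pinned weights of $\theta_S$ will equal those of $\theta_*$.

For $y=(y^1,\dots,y^D)$ and an independent copy $X'$ of $X$, define
$$\kappa(y)=\min\ \mathbb E\Big(\sum_{\ell}\tilde\delta^\ell(X)^\top A^\ell\tilde\alpha^{\ell-1}(X')+\tilde\delta^\ell(X')^\top B^\ell\tilde\alpha^{\ell-1}(X)\Big)^2. \tag{5.1}$$
The minimum is over matrices $A^\ell,B^\ell$ with $(A^\ell)^\top\mathbb E\delta^\ell=y^\ell$. For a regular module, this is a positive definite quadratic form on the subspace of feasible $y$. Set $y_0=(0,\dots,0,\zeta)$ and $\kappa=\kappa(y_0)$. All implied constants below depend only on $\sigma$ and the module.

**Theorem 1** (Formal). *For every regular module there is $\varepsilon_0>0$ such that the following holds for all $d$ and $S$ with*
$$0<\varepsilon:=|\zeta|\sqrt{s/d}\le\varepsilon_0 .$$
*The loss has a local minimum $\theta_S$ whose weight matrices are within $O(\varepsilon)$ of those of $\bar\theta$. Its value is $\Theta(s/d)$, and*
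$$\mathcal L(\theta_S)=\big(\kappa+O((s/d)^{1/4})\big)\,s/d .$$
*If $\sigma$ is smooth, then $H(\theta_S)$ is positive definite, the isotropy group of $\theta_S$ is the stabilizer of $S$, and one value of $\varepsilon_0$ serves for all modules near the given one.*

For the two-layer ReLU identity target, (5.1) gives $\kappa=1-4/\pi^2$. This agrees with the type II losses of Arjevani & Field (2021), whose loss carries a factor $1/2$.

**Theorem 2** (Formal). *In the setting of Theorem 1, let $\mathcal E=d\sqrt s$ for smooth $\sigma$ and $\mathcal E=d^{7/4}$ for ReLU.*

1. *With $\lambda=\lambda_1(H_{\rm GN})$, and for smooth $\sigma$ also with $\lambda=\lambda_1(H)$,*
$$\lambda(\theta_*)=2d^2\sum_{\ell}|\mathbb E\delta^\ell|^2|\mathbb E\alpha^{\ell-1}|^2+O(d),$$
$$\lambda(\theta_S)-\lambda(\theta_*)=2n_D(1-2\bar p)\,|\mathbb E\alpha^{D-1}|^2\,sd+O(\mathcal E).$$
*The same formulas hold for $\operatorname{tr}H_{\rm GN}$, with every $|\mathbb E\,\cdot|^2$ replaced by $\mathbb E|\cdot|^2$.*

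2. *For smooth $\sigma$, the eigenvalues of $H(\theta_S)$ satisfy $\lambda_2=O(d)$ and $\lambda_d=\Omega(d)$. All but $O(d)$ of them lie in a fixed compact subinterval of $(0,\infty)$.*

3. *If $\sigma$ is smooth, $D=1$ and the target has zero biases, then $\lambda_1(H(\theta_*))=\Theta(d)$ and $\lambda_1(H(\theta_S))=\lambda_1(H(\theta_*))+O(\sqrt d)$.*

**Proposition 1.** *The following modules, all with zero biases, are regular and have $\mathbb E\alpha^{D-1}\ne0$.*

1. *GELU or SiLU, $D\ge2$, all $n_\ell=1$, $U^\ell=1$ for $\ell<D$, and $U^D=\pm1$. Here $p-1/2$ has the sign of $U^D$.*

2. *ReLU, with $w_1,\dots,w_4\in\mathbb R^3$ the vertices of a regular tetrahedron centered at $0$, $t>0$, and*
$$f(X)=\sigma\big(\sigma(w_1\cdot X)+\sigma(w_2\cdot X)-t\sigma(w_3\cdot X)-t\sigma(w_4\cdot X)\big). \tag{5.2}$$
*Here $p-1/2$ has the sign of $1-t$.*

3. *Softplus, with $f(X)=\sum_k\sigma(u_k\sigma(X))$, where the $|u_k|$ are distinct and nonzero and some $u_k$ is negative.*

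## 6 Concluding remarks

From depth three on, curvature does distinguish SB minima from the target. The quantity it responds to is the firing rate. A preference for flat minima therefore helps on these families when the target is sparse and hurts when it is dense. This is consistent with the observation that large steps promote sparse features (Andriushchenko et al., 2023).

Several questions remain open. We do not classify all local minima, so for $\bar p<1/2$ the flat minima conjecture is verified only along our families. For ReLU we obtain the loss and the Gauss–Newton curvature, but not isolation or exact isotropy. The deep ReLU identity target is not regular, although its GELU and SiLU smoothings are regular at every scale $\tau$. Finally, the construction uses trainable biases, and it does not cover the residual model of GO3, whose fixed skip connection prevents flips.

## A A quadratic model for the loss

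Below, $c,C>0$ are independent of $d$ and $S$, and $\asymp$ denotes equality up to such factors. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $\circ$ for the entrywise product. Since
$$\mathcal L=V+(\mathbb E[N-T])^2,\qquad V:=\operatorname{Var}(N-T),$$
and $V$ does not involve $b_o$, it suffices to find local minima of $V$ and then choose $b_o$ to cancel the mean.

For ReLU we hold the pinned weights of every block at their target values. Any nearby network can be moved continuously to this slice by rescaling neurons, one layer at a time, without changing its output. A local minimum on the slice is therefore a local minimum in the full space.

**The reference point.** Let $\bar W^\ell,\bar z^\ell,\bar a^\ell$ be the weights, preactivations and activations at $\bar\theta$. At a general point write $\beta^\ell=\partial N/\partial z^\ell$ and $\gamma^\ell=\partial N/\partial a^\ell$. For $\ell<D$, let $\bar\beta^\ell,\bar\gamma^\ell$ be their values *at the target* $\theta_*$. Set $\bar\gamma^D=\mathbf 1$ and $\bar\beta^D=\sigma'(\bar z^D)$. These vectors have bounded entries, and $\bar\beta^\ell=\bar\gamma^\ell\circ\sigma'(\bar z^\ell)$. Put
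$$m^\ell=\mathbb E\bar a^\ell,\qquad \mu^\ell=\mathbb E\bar\beta^\ell,\qquad \tilde a^\ell=\bar a^\ell-m^\ell,\qquad\tilde\beta^\ell=\bar\beta^\ell-\mu^\ell .$$
The blocks of $\tilde a^\ell$ and $\tilde\beta^\ell$ are independent and centered. The Marcinkiewicz–Zygmund inequality, applied row by row, gives for deterministic matrices $A$ and $q\ge2$
$$\|A\tilde a^\ell\|_q\le C_q|A|,\qquad \|A\tilde\beta^\ell\|_q\le C_q|A|. \tag{A.1}$$

By (2.2), $\sigma'(-t)=1-\sigma'(t)$ almost everywhere. Hence block $i$ of $\bar\beta^D$ is $\mathbf 1-\delta^D(X_i)$ for $i\in S$ and $\delta^D(X_i)$ otherwise. In particular $|\mu^D|^2\asymp d$. Let $v$ have block $\zeta$ at each $i\in S$ and zero elsewhere. Then
$$\mathbf 1^\top\bar a^D=T-v\cdot\tilde a^{D-1}+\text{const},\qquad (\bar W^D)^\top\bar\beta^D=\bar\gamma^{D-1}-v. \tag{A.2}$$
Define
$$K=\mu^Dv^\top/|\mu^D|^2,\qquad\text{so that}\qquad K^\top\mu^D=v,\qquad|K|\asymp\varepsilon .$$
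The reference point $\theta^0$ is obtained from $\bar\theta$ by adding $K$ to $W^D$ and $-Km^{D-1}$ to $b^D$.

**The norm.** We describe a displacement by $u=(\Delta^\ell,e^\ell)_\ell$, where $W^\ell$ changes by $\Delta^\ell$ and $b^\ell$ by $e^\ell-\Delta^\ell m^{\ell-1}$. Set
$$\|u\|_*^2=\sum_\ell|\Delta^\ell|^2+|e^\ell|^2+|(\Delta^\ell)^\top\mu^\ell|^2,\qquad Ju=\sum_\ell\bar\beta^\ell\cdot(\Delta^\ell\tilde a^{\ell-1}+e^\ell).$$
We reserve $|u|$ for the Euclidean norm in the original parameters, so $\|u\|_*^2\le Cd|u|^2$. We regard $K$ as the displacement with $\Delta^D=K$ and all other components zero.

**Lemma 1.** *For every displacement $u$ and vector $w$,*
$$\operatorname{Var}(Ju-w\cdot\tilde a^{D-1})\asymp\sum_\ell|\Delta^\ell|^2+|e^\ell|^2+|(\Delta^\ell)^\top\mu^\ell-1_{\ell=D}\,w|^2 .$$

*Proof.* We use the decomposition of Hoeffding (1948), with subscripts denoting blocks. Up to a constant, the function equals $\sum_{i<j}F_{ij}+\sum_jF_j$, where
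$$F_{ij}=\sum_\ell(\tilde\beta^\ell_i)^\top\Delta^\ell_{ij}\tilde a^{\ell-1}_j+(\tilde\beta^\ell_j)^\top\Delta^\ell_{ji}\tilde a^{\ell-1}_i,$$
$$F_j=\sum_\ell(\tilde\beta^\ell_j)^\top\Delta^\ell_{jj}\tilde a^{\ell-1}_j+\tilde\beta^\ell_j\cdot e^\ell_j+\big((\Delta^\ell)^\top\mu^\ell-1_{\ell=D}\,w\big)_j\cdot\tilde a^{\ell-1}_j .$$
Each $F_{ij}$ has conditional mean zero given either of its two blocks, so all these terms are uncorrelated. Moreover, $\tilde\beta_j^\ell=\pm\tilde\delta^\ell(X_j)$ and $\tilde a_j^{\ell-1}=\tilde\alpha^{\ell-1}(X_j)$.

By regularity, the functions appearing in $F_j$ are linearly independent modulo constants. Those appearing in $F_{ij}$ are distinct tensor products of linearly independent centered functions. Each variance is therefore comparable to the sum of the squared coefficients, with constants given by two fixed Gram matrices. Summing proves the lemma. ∎

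**Lemma 2.** *Let $Q(u)=\operatorname{Var}\big(J(u+K)-v\cdot\tilde a^{D-1}\big)$. If $\rho:=\varepsilon+\|u\|_*\le1$, then*
$$\big|\sqrt{V(\theta^0+u)}-\sqrt{Q(u)}\big|\le C\rho^{3/2}.$$

*Proof.* At $\theta^0+u$, write $E^\ell=W^\ell-\bar W^\ell=\Delta^\ell+1_{\ell=D}K$ and $\eta^\ell=z^\ell-\bar z^\ell$. Then
$$\eta^\ell=E^\ell\tilde a^{\ell-1}+e^\ell+W^\ell(a^{\ell-1}-\bar a^{\ell-1}). \tag{A.3}$$
Each $W^\ell$ is block diagonal up to a matrix of bounded Frobenius norm. Thus $W^\ell$ and its entrywise absolute value $\operatorname{abs}(W^\ell)$ have bounded operator norm. Induction and (A.1) give
$$\|\eta^\ell\|_q+\|a^\ell-\bar a^\ell\|_q\le C_q\rho. \tag{A.4}$$
By (A.2) and $K^\top\mu^D=v$,
$$(W^\ell)^\top\bar\beta^\ell=\bar\gamma^{\ell-1}+Y^\ell,\qquad Y^\ell=(\Delta^\ell)^\top\bar\beta^\ell+1_{\ell=D}K^\top\tilde\beta^D. \tag{A.5}$$
Here $\|Y^\ell\|_q\le C_q\rho$, by (A.1) and the last term in $\|u\|_*$.

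Let $R^\ell=a^\ell-\bar a^\ell-\sigma'(\bar z^\ell)\circ\eta^\ell$. Combining (A.3) and (A.5),
$$\bar\gamma^\ell\cdot(a^\ell-\bar a^\ell)=\bar\beta^\ell\cdot(E^\ell\tilde a^{\ell-1}+e^\ell)+(\bar\gamma^{\ell-1}+Y^\ell)\cdot(a^{\ell-1}-\bar a^{\ell-1})+\bar\gamma^\ell\cdot R^\ell .$$
Telescoping, and using $a^0=\bar a^0$ and (A.2), we obtain
$$N-T=\text{const}+J(u+K)-v\cdot\tilde a^{D-1}+\sum_\ell Y^\ell\cdot(a^{\ell-1}-\bar a^{\ell-1})+\sum_\ell\bar\gamma^\ell\cdot R^\ell .$$
The first sum is $O(\rho^2)$ in $L^2$. For smooth $\sigma$ so is the second, since $|R_r|\le C\eta_r^2$ for each neuron $r$.

For ReLU, define
$$h^\ell=\operatorname{abs}(E^\ell\tilde a^{\ell-1}+e^\ell)+\operatorname{abs}(W^\ell)h^{\ell-1},\qquad \omega^\ell_r=|E^\ell_{r,\cdot}|+|e^\ell_r|+(\operatorname{abs}(W^\ell)\omega^{\ell-1})_r,$$
with $h^0=\omega^0=0$. Then $|\eta_r|\le h_r$, $|\omega|\le C\rho$, and
$$|R_r|\le h_r\,1\{|\bar z_r|\le h_r\}.$$

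Let $r,r'$ be neurons in blocks $i\ne j$, and put $Z=1+|X_i|+|X_j|$. Separating the contributions of these two blocks to $\tilde a$ gives $h_r\le ZH_r$, where $H_r$ is independent of $(X_i,X_j)$ and $\|H_r\|_4\le C\omega_r$. The same holds for $r'$.

Each affine piece of $\bar z_r$ has nonzero gradient, so the set $\{|X_i|\le n,\ |\bar z_r|\le t\}$ has volume at most $Ctn^{n_0-1}$. On the shell $n\le Z<n+1$, the density of $(X_i,X_j)$ is at most $Ce^{-cn^2}$. Conditioning on the other blocks and summing over shells yields
$$\mathbb E|R_rR_{r'}|\le C\,\mathbb E[H_r^2H_{r'}^2]\le C\omega_r^2\omega_{r'}^2 .$$
The same argument with one block gives
$$\mathbb ER_r^2\le C\omega_r^3,\qquad \mathbb P(|\bar z_r|\le h_r)\le C\omega_r. \tag{A.6}$$
A block contains boundedly many neurons. Hence $\mathbb E(\sum_r|R_r|)^2\le C(|\omega|^3+|\omega|^4)\le C\rho^3$. ∎

We also need a bound on the backward pass. Let $\chi^\ell=\sigma'(z^\ell)-\sigma'(\bar z^\ell)$. By (A.5),
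$$\beta^\ell-\bar\beta^\ell=(\gamma^\ell-\bar\gamma^\ell)\circ\sigma'(z^\ell)+\bar\gamma^\ell\circ\chi^\ell,\qquad\gamma^{\ell-1}-\bar\gamma^{\ell-1}=(W^\ell)^\top(\beta^\ell-\bar\beta^\ell)+Y^\ell .$$
Since $\gamma^D=\bar\gamma^D$, downward induction gives
$$|\beta^\ell-\bar\beta^\ell|+|\gamma^\ell-\bar\gamma^\ell|\le C\sum_k(|\chi^k|+|Y^k|). \tag{A.7}$$
For smooth $\sigma$, the right side is $O(\rho)$ in every $L^q$, by (A.4).

## B Proof of Theorem 1

**Existence.** Lemma 1, applied to $u+K$ with $w=v$, gives
$$Q(u)\asymp\sum_\ell|E^\ell|^2+|e^\ell|^2+|(\Delta^\ell)^\top\mu^\ell|^2. \tag{B.1}$$
Thus $Q(0)\le C\varepsilon^2$ and $\sqrt{Q(u)}\ge c(\|u\|_*-|K|)$. Fix a constant $M$ such that $\sqrt{Q(u)}\ge\sqrt{Q(0)}+\varepsilon$ whenever $\|u\|_*\ge M\varepsilon$. Let $\mathcal B=\{\theta^0+u:\|u\|_*\le M\varepsilon\}$.

For small $\varepsilon_0$, Lemma 2 shows that $V$ is larger on the boundary of $\mathcal B$ than at its center. A minimizer $\theta_S$ of $V$ on $\mathcal B$ is therefore a local minimum, and
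$$\sqrt{\mathcal L(\theta_S)}=\sqrt{\min Q}+O(\varepsilon^{3/2}). \tag{B.2}$$
Put $w=(\Delta^D)^\top\mu^D$. Then $|E^D|\ge|v+w|/|\mu^D|$, so
$$|E^D|^2+|w|^2\ge|v|^2/(1+|\mu^D|^2)\ge c\varepsilon^2 .$$
Hence $\mathcal L(\theta_S)\asymp\varepsilon^2$, and the minimum is spurious.

**The value of the loss.** We may assume $s/d\le1/4$, since otherwise the claimed expansion follows from the last estimate.

Let $A,B$ attain (5.1) for $y_0$. For $i\notin S$ and $j\in S$, take $E^\ell_{ij}=A^\ell/(d-s)$ and $E^\ell_{ji}=\pm B^\ell/(d-s)$, with the minus sign for $\ell=D$. The blocks of $(E^\ell)^\top\mu^\ell-1_{\ell=D}\,v$ then vanish on $S$ and are $O(s/d)$ elsewhere. Cancel the latter using blocks $E^\ell_{i'i}=O(s/d^2)$ with $i'\ne i$ outside $S$. If $\mu^\ell=0$, there is nothing to cancel. Set all other components to zero. Every $F_j$ in Lemma 1 now vanishes, and
$$\min Q\le\kappa s/(d-s)+O(s^2/d^2).$$

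Conversely, take a minimizer of $Q$. For $j\in S$ let $y_j=\sum_{i\notin S}\big((E^\ell_{ij})^\top\mathbb E\delta^\ell\big)_\ell$. By (B.1) and Cauchy–Schwarz, $\sum_{j\in S}|y_j-y_0|^2\le Cs\varepsilon^2$. Keeping only the terms $F_{ij}$ with $i\notin S$ and $j\in S$, and using the convexity of $\kappa(\cdot)$,
$$\min Q\ge\frac1{d-s}\sum_{j\in S}\kappa(y_j)\ge\big(\kappa-O(\varepsilon)\big)\frac sd .$$
Together with (B.2), this proves the expansion.

**Nondegeneracy.** Let $\sigma$ be smooth. At a point of $\mathcal B$, let dots denote derivatives in a direction $u'=(\Gamma^\ell,o^\ell)$. Then
$$\dot z^\ell=\Gamma^\ell(a^{\ell-1}-m^{\ell-1})+o^\ell+W^\ell\dot a^{\ell-1}.$$
By (A.1) and (A.4), $\|\dot z^\ell\|_q+\|\dot a^\ell\|_q\le C_q\|u'\|_*$. Also $\|(\Gamma^\ell)^\top\bar\beta^\ell\|_q\le C_q\|u'\|_*$, and by (A.7) the same holds with $\beta^\ell$ in place of $\bar\beta^\ell$. The chain rule gives
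$$\dot N-Ju'=\sum_\ell(\beta^\ell-\bar\beta^\ell)\cdot\big(\Gamma^\ell(a^{\ell-1}-m^{\ell-1})+o^\ell\big)+\big((\Gamma^\ell)^\top\bar\beta^\ell\big)\cdot(a^{\ell-1}-\bar a^{\ell-1}),$$
$$\ddot N=\sum_\ell\gamma^\ell\cdot\big(\sigma''(z^\ell)\circ\dot z^\ell\circ\dot z^\ell\big)+2\big((\Gamma^\ell)^\top\beta^\ell\big)\cdot\dot a^{\ell-1}.$$
The entries of $\gamma^\ell$ are bounded by $C+|\gamma^\ell-\bar\gamma^\ell|$. Hölder's inequality therefore gives
$$\|\dot N-Ju'\|_2\le C\varepsilon\|u'\|_*,\qquad\|\ddot N\|_2\le C\|u'\|_*^2 .$$
Since $V\le C\varepsilon^2$ on $\mathcal B$, Lemma 1 yields, for small $\varepsilon_0$,
$$\ddot V=2\operatorname{Var}\dot N+2\operatorname{Cov}(N-T,\ddot N)=2\operatorname{Var}(Ju')+O(\varepsilon)\|u'\|_*^2\asymp\|u'\|_*^2. \tag{B.3}$$
At $\theta_S$ the mean residual vanishes, so
$$H=\nabla^2V+2gg^\top,\qquad g=\mathbb E\nabla N. \tag{B.4}$$
The $b_o$-component of $g$ is $1$, and hence $H$ is positive definite.

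**Isotropy.** By (B.3), the minimizer of $V$ on $\mathcal B$ is unique. The stabilizer of $S$ preserves $V$ and $\mathcal B$, and so fixes $\theta_S$. No other permutation does, since the diagonal block $W^D_{jj}$ is within $O(\varepsilon)$ of $-U^D$ for $j\in S$ and of $U^D$ otherwise, and regularity forces $U^D\ne0$.

Finally, $\varepsilon_0$ was determined by bounds on the module's parameters, by $|p|$ and $|\mathbf 1-p|$, and by the Gram matrices in Lemma 1. For smooth $\sigma$ these vary continuously with the module. ∎

## C Proofs of Theorem 2 and Corollary 3

**Part 1.** The gradient $\nabla N$ has components $\beta^\ell(a^{\ell-1})^\top$, $\beta^\ell$ and $1$. Let $\Phi$ be the vector with components $\bar\beta^\ell(\bar a^{\ell-1})^\top$, $\bar\beta^\ell$ and $1$. When $S$ is empty, $\Phi=\nabla N(\theta_*)$.

Distinct blocks are independent, and there are only $O(d)$ diagonal blocks and biases. Therefore
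$$|\mathbb E\Phi|^2=\sum_\ell|\mu^\ell|^2|m^{\ell-1}|^2+O(d),\qquad\mathbb E|\Phi|^2=\sum_\ell\mathbb E|\bar\beta^\ell|^2\,\mathbb E|\bar a^{\ell-1}|^2+O(d).$$
By Lemma 1, the covariance of $\Phi$ has operator norm $O(d)$. Thus $\lambda_1(\mathbb E\Phi\Phi^\top)=|\mathbb E\Phi|^2+O(d)$. Only the terms with $\ell=D$ depend on $S$, and $(1-t)^2-t^2=1-2t$ gives
$$|\mu^D|^2=d|p|^2+sn_D(1-2\bar p),\qquad\mathbb E|\bar\beta^D|^2=d\,\mathbb E|\delta^D|^2+sn_D(1-2\bar p).$$
This proves the formulas with $\Phi$ in place of $\nabla N$.

The quantities $|\mathbb E\Phi|$, $\|\Phi\|_2$ and $\lambda_1(\mathbb E\Phi\Phi^\top)^{1/2}$ are $O(d)$ and are $1$-Lipschitz in $\Phi\in L^2$. It thus suffices to show that $\|\nabla N(\theta_S)-\Phi\|_2=O(\mathcal E/d)$. We have $|a^\ell|\le C(\sqrt d+|x|)$ and $|\bar\beta^\ell|\le C\sqrt d$. For smooth $\sigma$, (A.4) and (A.7) give the bound $C\varepsilon\sqrt d=O(\sqrt s)$.

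For ReLU, the terms involving $Y^\ell$ and $a^\ell-\bar a^\ell$ are bounded in the same way. In addition, $|\chi^\ell|^2\le Cd$ always, and (A.6) gives $\mathbb E|\chi^\ell|^2\le C\sum_r\omega_r\le C\sqrt d$. Splitting according to whether $|x|^2\le2n_0d$,
$$\mathbb E\big[|\chi^\ell|^2(d+|x|^2)\big]\le Cd^{3/2}.$$
The resulting bound is $O(d^{3/4})$, as required.

For the Hessian in the smooth case, $H=H_{\rm GN}$ at $\theta_*$. At $\theta_S$, (B.3) gives $0\preceq\nabla^2V\preceq CdI$. Hence $\lambda_1(H)=2|g|^2+O(d)$ by (B.4), and $|g|^2=|\mathbb E\Phi|^2+O(\mathcal E)$.

**Part 2.** Since $H$ is a rank-one perturbation of $\nabla^2V$, we have $\lambda_2=O(d)$. The displacements with $\Delta^D=\mu^Dy^\top$ and all other original parameters fixed form a space of dimension at least $d$, on which $\|u\|_*^2\ge cd|u|^2$. Thus $\lambda_d\ge cd$.

Now fix all biases and impose $\Delta^\ell m^{\ell-1}=0$, $(\Delta^\ell)^\top\mu^\ell=0$ and $g\cdot u=0$. This defines a subspace of codimension $O(d)$ on which $u^\top Hu\asymp|u|^2$. The Courant–Fischer theorem gives the last assertion.

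**Part 3.** Here $m^0=0$ and $\mu^1=\frac12\mathbf 1$ for every $S$. The weight component of $\mathbb E\Phi$ is block diagonal, and a flip only changes the sign of a block. So $|\mathbb E\Phi|^2$ is independent of $S$, has order $d$, and is at least $|\mu^1|^2$.

Consider a direction $u$, now including $b_o$. The formulas for $\dot N$ and $\ddot N$, and Lemma 1 with $w=\Delta^\top\mu^1$, give in $L^2$
$$\dot N=\mathbb E\Phi\cdot u+(\Delta^\top\mu^1)\cdot x+O(|u|),\qquad\ddot N=O(|u|^2).$$
The Gram matrix of the rows of the map $u\mapsto(\mathbb E\Phi\cdot u,\Delta^\top\mu^1)$ has diagonal blocks $|\mathbb E\Phi|^2$ and $|\mu^1|^2I$, and an off-diagonal block of norm $O(\sqrt d)$. Since $u^\top Hu=2\mathbb E\dot N^2+2\mathbb E[(N-T)\ddot N]$, it follows that $\lambda_1(H)=2|\mathbb E\Phi|^2+O(\sqrt d)$ at both $\theta_S$ and $\theta_*$. ∎

**Proof of Corollary 3.** The ratio equals $|PH|^2/|H|^2$. The isotropy group fixes $g$, so $(I-P)H=(I-P)\nabla^2V$. The argument of Part 2 gives $|\nabla^2V|^2=O(d^3)$. In the first case, the proof of Part 1 gives $|H|^2\ge\lambda_1^2\ge cd^4$. In the second, $P$ has bounded rank and $\lambda_1=O(d)$, so $|PH|^2=O(d^2)$, while $|H|^2\ge d\lambda_d^2\ge cd^3$. ∎

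## D Proofs of Proposition 1 and Corollary 1

We first record a fact about GELU, SiLU and softplus. If the $|u_k|$ are distinct and nonzero, then
$$1,\quad t,\quad\sigma'(u_kt),\quad t\sigma'(u_kt)\quad\text{are linearly independent.} \tag{D.1}$$
Indeed, by (2.2) we may assume $u_k>0$. As $t\to-\infty$, every $\sigma'(u_kt)$ decays at least exponentially, and so does the ratio of a term with larger $u_k$ to one with smaller $u_k$. The coefficients in a relation therefore vanish in turn.

**Part 1.** Let $f_D$ be the module with $D$ hidden layers, so $f_D=f_{D-1}\circ\sigma$. We prove independence by induction, starting from (D.1). A relation for $f_D$ has the form
$$c_0x+(c_1+c_2x)\sigma'(x)f_{D-1}'(\sigma(x))+F(\sigma(x))=0, \tag{D.2}$$
where $F$ is a combination of the analytic functions listed for $f_{D-1}$. Letting $x\to-\infty$ gives $c_0=0$.

It follows that $(c_1+c_2x)\sigma'(x)/\sigma(x)=\Psi(\sigma(x))$, with $\Psi$ meromorphic at $0$. The left side grows at most polynomially, while $\sigma(x)$ decays at least exponentially. So $\Psi$ has no pole at $0$, and the left side converges exponentially fast. But $\sigma'/\sigma\sim-x/\tau^2$ for GELU, and $\sigma'/\sigma=1/\tau+1/x+O(e^{x/\tau})$ for SiLU. In either case $c_1=c_2=0$. Then $F=0$, and the induction hypothesis applies.

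Write $\alpha=\alpha^{D-1}$. We have $\sigma(t)>t/2$ for $t>0$ and $t/2<\sigma(t)<0$ for $t<0$. Hence $0<-\alpha(-x)<\alpha(x)$ for $x>0$, and $\mathbb E\alpha>0$.

The odd function $\psi=\sigma'-1/2$ tends to $1/2$ at $+\infty$, and $\sigma''$ changes sign exactly once on $(0,\infty)$. So $\psi$ increases from $0$ to $1/2$ on some interval $[0,t_0]$ and exceeds $1/2$ afterwards. Also $\psi<1$, since $tG'(t)<1/2$. The minimum of $\sigma$ is attained at $-t_0$, which gives $-\alpha(-x)<t_0$. Consequently
$$0<\psi(\alpha(x))+\psi(\alpha(-x))<1\qquad(x>0).$$
Thus $p\in(1/2,1)$ for $U^D=1$. Changing the sign of $U^D$ replaces $p$ by $1-p$.

**Part 2.** Let $z$ be the second-layer preactivation. The forms $y_j=w_j\cdot X$ satisfy only the relation $\sum y_j=0$. On each linear region, a nonempty proper subset of them is positive, so $\nabla z\ne0$. On the plane $y_j=0$ we can make any other $y_k$ positive and the remaining two negative. Each such plane therefore meets both $\{z>0\}$ and $\{z<0\}$ away from the other planes.

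For each $j$, the product $\delta^2\alpha^1_j$ and the two unpinned products $\delta^1_jX_k$ form a basis of the linear forms multiplied by $1\{z>0,\,y_j>0\}$. A relation thus reads
$$A_0(X)+\sum_jc_j\sigma(y_j)+1\{z>0\}\Big(c+\sum_j1\{y_j>0\}A_j(X)\Big)=0$$
with $A_j$ affine. Crossing $y_j=0$ within $\{z<0\}$ gives $c_j=0$, and then $A_0=0$. Crossing it within $\{z>0\}$ gives $A_j=0$, and then $c=0$.

Finally, $p=\mathbb P(z>0)$ lies in $(0,1)$, decreases strictly with $t$, and equals $1/2$ at $t=1$ by symmetry. Clearly $\mathbb E\alpha^1\ne0$.

**Part 3.** Use (D.2) with $f_1(t)=\sum_k\sigma(u_kt)$, and substitute $t=\sigma(x)$. Then $\sigma'(x)=1-e^{-t}$, and $x-\log t$ is analytic at $t=0$. The coefficient of $\log t$ must vanish identically:
$$c_0+c_2(1-e^{-t})f_1'(t)=0 .$$
Hence $c_0=c_2=0$. The remaining identity $c_1(1-e^{-t})f_1'(t)+F(t)=0$ extends to all real $t$. As $t\to-\infty$, $F$ grows at most linearly and $f_1'\to\sum_{u_k<0}u_k\ne0$. So $c_1=0$, and (D.1) completes the proof of independence. The other conditions hold because $\sigma>0$ and $0<\sigma'<1$. ∎

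**Proof of Corollary 1.** Choose $h>R$, distinct positive $u_1,\dots,u_h$, and $u_0=-\sum_{k\ge1}u_k$. Both this module and the one with weights $-u_k$ are regular and have $\zeta=0$.

Since softplus is positive, scaling up all $u_k$ makes $p\to(0,1,\dots,1)$, so that $|\mathbf 1-p|^2/|p|^2\to1/h$. Fix a scale at which this ratio is below $1/R$. Now perturb $u_0$ slightly, so that $0<|\zeta|\le\varepsilon_0$ and the inequality persists. This is possible because $\varepsilon_0$ is locally uniform.

Theorem 1 then applies to every nonempty $S$. By Theorem 2, the curvature ratio at $S=[d]$ tends to $|\mathbf 1-p|^2/|p|^2$. Negating all $u_k$ inverts the limit. ∎

## E Proof of Corollary 2

**Global minima.** We show that every global minimum is obtained from $\theta_*$ by permuting hidden neurons. The argument follows the singularity method of Fefferman (1994). After rescaling inputs, outputs and biases, assume $\tau=1$. The poles of $\sigma$ are then the odd multiples of $\mathrm i\pi$.

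Suppose $N=T$. Fix an index $k$ and generic real values of the other coordinates, and continue both functions in $x_k$. They are meromorphic off a discrete set, and they agree there. The function $\sigma\circ\sigma$ has poles $t_n\to\mathrm i\pi$. Hence some first-layer preactivation of $N$ equals a pole of $\sigma$ at $x_k=\mathrm i\pi$.

Its real part vanishes for generic values of the other coordinates, so this preactivation is $\nu_kx_k$ with $\nu_k$ an odd integer. As $k$ ranges over $[d]$, this accounts for all first-layer neurons.

Next take $x_k=t_n$ with $n$ large. The first layer is finite there, so some second-layer preactivation equals a pole of $\sigma$. By the same reasoning it depends on $x_k$ and on no other coordinate. This accounts for all second-layer neurons. Thus, for each coordinate,
$$\sigma(u\,\sigma(\nu x)+b)-\sigma(\sigma(x))$$
is constant, for some $u\ne0$, some $b$ and some odd $\nu$.

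If $|\nu|\ge3$, the poles of the first term accumulate at $\mathrm i\pi/\nu$, where the second is meromorphic. If $\nu=-1$, only the second term is unbounded as $x\to+\infty$. So $\nu=1$, and $\sigma(ut+b)-\sigma(t)$ is constant in $t$. Letting $t\to\pm\infty$ gives $u=1$ and $b=0$, and then $b_o=0$. There are thus finitely many global minima, all with the same Hessian spectrum.

**Curvature and dynamics.** Take $s=\lfloor c_0d\rfloor$ with $c_0>0$ small. By Theorem 2 and Proposition 1,
$$\lambda_1(H(\theta_S))/\lambda_*\to1-c_0(2p-1)/p^2<1 .$$
This proves the first assertion. For a step size $\eta$ in the stated interval, $I-\eta H(\theta_S)$ has all eigenvalues in $(-1,1)$, so $\theta_S$ is attracting. At each global minimum, $I-\eta H$ has an eigenvalue below $-1$.

We conclude as in Lee et al. (2016). For each $\theta$, the matrix $I-\eta H(\theta)$ is singular for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ it is nonsingular at almost every $\theta$ and at all global minima. Preimages of null sets under the gradient descent map are then null.

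The center-stable manifold theorem (Shub, 1987, Theorem III.7) applies to a fixed point of a $C^1$ local diffeomorphism. If the derivative there has an eigenvalue of modulus above one, the points whose forward orbits remain nearby lie in a $C^1$ submanifold of positive codimension. Every trajectory converging to a global minimum enters one of finitely many such submanifolds. Its initial point therefore lies in a countable union of null sets. ∎
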